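# Hidden Polysemanticity and Zipf's Law in a ReLU Toy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Scherlis et al. asked how $D$ neurons can best imitate a sum of $N>D$ monosemantic neurons. They solved the quadratic case and studied ReLU numerically. We solve the ReLU case to leading order for independent sparse features with symmetric unimodal amplitudes. We assume that neurons far outnumber active features, that importances are bounded, and that the features outside the top $D$ have total importance proportional to $N$.

We find the minimum loss with its exact constant. It beats the $1/D$ law of the quadratic model by a logarithmic factor. In every asymptotically optimal network, the weights into almost every neuron follow Zipf's law over a growing range of scales. When $N=O(D)$ these networks also *look* monosemantic: almost every neuron aligns with one feature, and the other features receive a vanishing share of the capacity. Those features are nevertheless computed almost perfectly. For Gaussian amplitudes, no choice of convex activations and biases lowers the leading-order loss, as long as output weights are nonnegative.

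## 1 Introduction

A neuron that responds to several unrelated features is called polysemantic. One explanation is superposition, in which a narrow network imitates a wider one by sharing neurons among features that are rarely active together [1].

Scherlis et al. [2] made this an optimization problem. The target is a sum of $N$ monosemantic neurons, and the model is a sum of $D<N$ neurons. With quadratic activations, they showed that the optimum divides $D$ units of *capacity* among the features, and that a feature with no capacity is ignored. With ReLU, they saw a similar phase diagram in experiments with six features. They also suggested that architecture could be used to control polysemanticity.

Here we solve their ReLU model in the wide, sparse regime described in Section 2. The main new effect is that a ReLU separates features by *magnitude*: two features sharing a neuron barely interfere if their weights have very different sizes.

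Let $s$ be the mean number of active features, and order the features $x_i$ by their importances $v_i$. We prove (Section 3) that the minimum loss in this regime is

$$
(1+o(1))\,\frac{\big(\mathbb E\sum_{i>D}v_i|x_i|\big)^2}{D\,\log\frac{D}{1+s}} .
$$

For Gaussian amplitudes the formula still holds when each neuron chooses its own convex activation and bias. We also give two results on negative output weights, which behave differently.

We then describe all asymptotically optimal ReLU networks (Section 4). Almost every neuron divides its small weights evenly among orders of magnitude, which is Zipf's law. When $N=O(D)$, almost every neuron also has one large weight that carries nearly all of its Euclidean norm. Such a network appears monosemantic, although a constant fraction of its computation passes through the small weights. Elhage et al. [3] found evidence that features can hide in the weak activations of apparently interpretable neurons in SoLU language models. In the toy model, minimizing the loss forces an analogous effect.

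Several other lines of work are related; see [4] for a survey. For autoencoders, Liu et al. [5] argue for a $1/D$ law, Basu Roy Chowdhury and Weiner [6] analyze the loss on sparse inputs, and Ivanov et al. [7] describe the geometry assuming that capacity is saturated. For Boolean computation in superposition there are constructions and width bounds [8, 9]. The vector-output version of our task has been studied experimentally [10, 11], and Şimşek et al. [12] study narrow students on dense Gaussian inputs. To our knowledge, neither the optimal loss nor the optimal weights of the ReLU model in [2] were known.

Our construction draws on sketching. Sending features to random neurons is the idea behind CountSketch [13], and heavy-tailed or multi-scale weights are standard in $\ell_1$ sketches [14, 15]. Our contribution is the sharp constant, the lower bound over all weights, and the proof that the heavy tail is necessary.

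## 2 ReLU model

### 2.1 Definitions

The features $x_1,\dots,x_N$ are independent. Each is zero with probability $1-p$ and is otherwise a copy of an amplitude $Z$. We assume that $\mathbb EZ^2=1$ and that $Z$ has an even density that is nonincreasing on $(0,\infty)$. This includes Gaussian amplitudes and the uniform amplitudes of [2]. The normalization in [2] multiplies our ReLU loss by $1/p$.

Write $t_+=\max(t,0)$. Given importances $1\ge v_1\ge\dots\ge v_N\ge0$, the target and the model are

$$
y=\sum_{i=1}^N v_i\,(x_i)_+,\qquad F=\sum_{a=1}^D\sigma_a(U_a),\qquad U_a=\sum_iW_{ai}x_i .
$$

With the best output bias, the mean squared error is $\mathcal L=\operatorname{Var}(F-y)$. We consider two settings, with $W$ an arbitrary real matrix in both.

- **(R)** Every $\sigma_a$ is the ReLU. This is the ReLU model of [2].
- **(G)** $Z$ is Gaussian, and the $\sigma_a$ are arbitrary convex functions with $\mathbb E\sigma_a(U_a)^2<\infty$. This allows hidden biases and nonnegative output weights.

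Define

$$
s=pN,\quad \mu=\mathbb E|Z|,\quad T=\sum_{i>D}v_i,\quad M=\frac D{1+s},\quad \Lambda=\log M .
$$

**The regime.** We fix the law of $Z$ and a constant $c_0>0$, and consider any sequence of parameters with

$$
M\to\infty,\qquad T\ge c_0N. \tag{1}
$$

Then $N>D$ and $p\le s/D\le1/M$. One example is $v_i=1$ and $N=2D$, with $D\to\infty$ and $p\to0$ at any relative rate.

### 2.2 Interpreting the loss function

Define the effect of one feature, and the interaction of two, by

$$
\begin{aligned}
H_i(z)&=\mathbb E[F\mid x_i=z]-\mathbb E[F\mid x_i=0],\\
\Delta_{ij}(z,z')&=F_{ij}(z,z')-F_{ij}(z,0)-F_{ij}(0,z')+F_{ij}(0,0),
\end{aligned}
$$

where $F_{ij}(z,z')=\mathbb E[F\mid x_i=z,x_j=z']$. Let $\eta_i^2=\mathbb E(H_i(Z)-v_iZ_+)^2$, and let $Z'$ be an independent copy of $Z$. Every square-integrable model obeys (Appendix B)

$$
\mathcal L\ \ge\ p(1-p)\sum_i\eta_i^2+p^2(1-p)^2\sum_{i<j}\mathbb E\,\Delta_{ij}(Z,Z')^2 . \tag{2}
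$$

These are the analogues of the two terms in the quadratic loss of [2]. The first measures errors on single features, and the second measures interference.

## 3 Optimal loss

### 3.1 The minimum

**Theorem 1.** *In regime (1), in both settings (R) and (G),*

$$
\inf\mathcal L=(1+o(1))\,\mathcal L_*,\qquad \mathcal L_*=\frac{(p\mu T)^2}{D\log M}.
$$

The upper bound is proved in Appendix A, and the lower bound in Appendices B and C.

A simple ReLU network attains this loss. Each of the top $D$ features gets weight $v_i$ on its own neuron. Every other feature splits its weight $v_i$ into $\lfloor\sqrt M\rfloor$ pieces, in proportions $1,\frac12,\frac13,\dots$, and sends each piece to a random neuron.

For equal importances the loss is asymptotic to $\mu^2p^2(N-D)^2/(D\log M)$. In the same limit, the solution in [2] gives $2p^2N(N-D)/D$ for the quadratic task.

### 3.2 Intuition

The following calculation is a guide to the proof. Suppose two features send inputs $\alpha,\alpha'$ to one ReLU. They do not interfere if their signs agree. Otherwise the squared error is $\min(|\alpha|,|\alpha'|)^2$, which is much smaller than $|\alpha\alpha'|$ when the magnitudes are far apart.

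Let $n(t)$ count the features whose input to the neuron, when active, has magnitude above $t$. The neuron carries a total mass $\int n\,dt$ and incurs a loss of about $\frac{p^2}2\int t\,n^2\,dt$. For a given mass, Cauchy–Schwarz shows that the loss is smallest when $n(t)\propto1/t$.

The largest weight on each neuron is almost free, because a feature does not interfere with itself. This is why the top $D$ features drop out of the formula. At the other end, weights below about $M^{-1/2}$ stop helping. When $s\ge1$, other active features blur the ReLU's kink too much. When $s<1$, pairs of features begin to share many neurons.

### 3.3 Other models and nonlinearities

Setting (G) covers students with leaky ReLU, softplus, quadratic and learned convex activations. It does not cover GeLU or negative output weights. For those we prove a weaker bound, which does not assume regime (1).

**Theorem 2.** *Let $Z$ be Gaussian, $p\le\frac12$ and $\sum_iv_i\ge c_0N$. Let the $\sigma_a$ be any 1-Lipschitz functions, and let $|W_{ai}|\le B$ with $B\ge2$. Put $D'=D\log^2(BD)$. There are $c,C>0$, depending only on $c_0$, such that $N\ge CD'$ implies*

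$$
\mathcal L\ge c\,\min\{s,\ s^2/D'\}.
$$

Output weights and Lipschitz constants can be absorbed into $W$ by rescaling. Under these assumptions, no activation improves on the order $s^2/D$ by more than a squared logarithm once $s\le D'$. Without a bound on the weights the picture changes.

**Theorem 3.** *Let $N=2^n$, $k\ge1$ and $D=2\sum_{j<k}\binom nj$. There are width-$D$ ReLU networks with output weights $\pm1$ that converge, pointwise and in $L^2$, to a function equal to $y$ on every input with at most $k$ active features. For fixed $n$ and $k$, the infimum of their loss is $O(p^{k+1})$.*

Both proofs are in Appendix E. Taking $k=2$ and $p$ very small shows that Theorem 1 needs its sign restriction and that Theorem 2 needs its weight bound.

## 4 Geometry of optimal matrices

Recall from [2] that the capacity of feature $i$ is

$$
C_i=\frac{\|W_{\cdot i}\|^4}{\sum_j(W_{\cdot i}\cdot W_{\cdot j})^2},
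$$

with $C_i=0$ for a zero column, and that $\sum_iC_i\le D$.

**Theorem 4.** *In setting (R) and regime (1), suppose $\mathcal L=(1+o(1))\mathcal L_*$. There is a set $\mathcal A$ of $(1-o(1))D$ neurons, each with a lead feature $i(a)$, such that the following hold uniformly over $a\in\mathcal A$.*

*(i) For every fixed $\theta\in(0,\frac12)$,*

$$
\sum_{i\ne i(a)}|W_{ai}|\,\mathbf 1\{|W_{ai}|\ge M^{-\theta}\}=(2\theta+o(1))\frac TD .
$$

*In particular, the neuron has $\frac NDM^{\theta+o(1)}$ weights of magnitude at least $M^{-\theta}$.*

*(ii) If $N=O(D)$, the lead features are distinct, and*

$$
v_{i(a)}\ge v_D-o(1),\qquad |W_{a,i(a)}|=v_{i(a)}+o(1),\qquad \sum_{i\ne i(a)}W_{ai}^2=o(1).
$$

*All the other features together have capacity $o(D)$.*

The proof is in Appendix D.

### 4.1 Zipf's law

Part (i) says that, over the stated range, a weight's magnitude is inversely proportional to its rank, up to a factor $M^{o(1)}$. Even with only two features per neuron, a typical optimal neuron serves a number of features that tends to infinity. Dividing the neurons and features into separate blocks of bounded size is therefore never asymptotically optimal.

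### 4.2 Hidden polysemanticity

Take $N=2D$ and equal importances. The quadratic optimum gives every feature capacity $\frac12$. By part (ii), every asymptotically optimal ReLU network breaks this symmetry. A typical neuron has absolute cosine similarity $1-o(1)$ with a single feature, and about half of the features have vanishing capacity.

In the quadratic model those features would be ignored. Here, (2) gives $\sum_i\eta_i^2=o(N)$, so almost all of them have the correct effect on the output. Keeping only the lead weights would leave a model that depends on at most $D$ features. By (2), that would raise the loss from $o(s)$ to order $s$, which is the order of $\operatorname{Var}y$.

## 5 Conclusions

In the regime studied here, the ReLU model allocates orders of magnitude within each neuron. This yields a logarithmic gain in the loss and forces heavy-tailed weights. When $N=O(D)$, it also produces polysemanticity that capacity and cosine similarity miss.

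The results concern global optima, and we do not show that training finds them. They are asymptotic in $\log M$, so they do not conflict with the six-feature experiments of [2]. The output is a scalar, and computing a feature's contribution does not require that the feature be decodable. The exact optimum for bounded weights with signed outputs remains open.

## Appendix A. The construction

A family of random variables is *negatively associated* if nondecreasing functions of disjoint subfamilies have nonpositive covariance. Nonnegative variables of which at most one is nonzero have this property, and independent unions preserve it [16].

Put

$$
m=\lfloor\sqrt M\rfloor,\qquad \ell=\sum_{k\le m}\frac1k=\Big(\frac12+o(1)\Big)\Lambda,\qquad \kappa=\frac{p\mu T}{2D\ell}\asymp\frac s{D\ell}.
$$

Feature $a\le D$ has one piece, of weight $v_a$, on neuron $a$. Feature $i>D$ has pieces of weight $v_i/(k\ell)$ for $k\le m$, placed on independent uniform neurons. Let $W_{ai}$ be the total weight of the pieces of $i$ on $a$. The *input* of a piece is its weight times $x_i$.

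Let $P_a=\sum_iW_{ai}(x_i)_+$ and $Q_a=\sum_iW_{ai}(-x_i)_+$. Column $i$ sums to $v_i$, so

$$
y-F=\sum_a\Phi_a,\qquad \Phi_a=\min(P_a,Q_a).
$$

Given $x$, the placement indicators are negatively associated, so distinct $\Phi_a$ have nonpositive covariance. With $G(x)=\mathbb E_W\sum_a\Phi_a$, we get

$$
\mathbb E_W\mathcal L\le\operatorname{Var}_{x,W}\Big(\sum_a\Phi_a\Big)\le\sum_a\mathbb E\Phi_a^2+\operatorname{Var}G. \tag{3}
$$

**One neuron.** Let $P,Q$ be $P_a,Q_a$ with feature $a$ omitted. Then $\mathbb EP=\kappa\ell$, and

$$
\mathbb E(P+Q)^2\le s\Big(\frac2{D\ell^2}+\frac1{D^2}\Big)+\frac{s^2}{D^2}=O(\kappa/\ell).
$$

We have $\Phi_a^2\le\min(P,Q)^2+(P+Q)^2\mathbf 1\{x_a\ne0\}$. The last term has mean $O(p\kappa/\ell)=O(\kappa^2)$. Each feature contributes to at most one of $P$ and $Q$, so negative association and symmetry give

$$
\mathbb E\min(P,Q)^2\le\int_0^\infty2t\,\Pr(P>t)^2\,dt .
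$$

The expected number of pieces contributing more than $t$ to $P$ is at most

$$
\frac p{2D}\sum_{i>D}\frac{\mu v_i}{\ell t}=\frac\kappa t .
$$

If $P>t$ and there is no such piece, at least two pieces contribute. Given that one piece contributes, another does so with probability at most $(m+sm)/D\le M^{-1/2}$. Markov's inequality bounds the probability of this case by $\kappa\ell M^{-1/2}/t$. Hence

$$
\Pr(P>t)\le\min\Big\{\frac{sm}D,\ (1+o(1))\frac\kappa t\Big\}.
$$

The integral over $[0,1/(m\ell)]$ is $O(\kappa^2)$. The integral over $[1/(m\ell),1]$ is at most $(2+o(1))\kappa^2\ell$. The rest is at most $\Pr(P>1)\,\mathbb EP^2=O(\kappa^2)$. Thus

$$
\sum_a\mathbb E\Phi_a^2\le(2+o(1))D\kappa^2\ell=(1+o(1))\mathcal L_* .
$$

**The variance of $G$.** Let $x^{(i)}$ be $x$ with coordinate $i$ set to zero. Switching on feature $i$ increases $\sum_a\Phi_a$ by at most $\sum\min(|\alpha|,|\alpha'|)\le\sum\sqrt{|\alpha\alpha'|}$. These sums run over the inputs $\alpha$ of its pieces and the inputs $\alpha'$ of other features' pieces on the same neuron.

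Two such pieces meet with probability at most $1/D$. The square roots of any feature's piece weights sum to at most $2\sqrt{m/\ell}$. Therefore

$$
0\le G(x)-G(x^{(i)})\le\frac{4m}{D\ell}\,|x_i|^{1/2}\sum_{j\ne i}|x_j|^{1/2}.
$$

The Efron–Stein inequality [17] now gives

$$
\operatorname{Var}G\le\sum_i\mathbb E\big(G(x)-G(x^{(i)})\big)^2\le\frac{16m^2}{D^2\ell^2}\,s(s+s^2)\le\frac{16s^2}{D\ell^2}=o(\mathcal L_*).
$$

By (3), some $W$ has loss at most $(1+o(1))\mathcal L_*$. ∎

## Appendix B. Reduction to one and two features

**Proof of (2).** If $f(0)=0$, then

$$
\operatorname{Var}f(x_i)=p\,\mathbb Ef(Z)^2-p^2(\mathbb Ef(Z))^2\ge p(1-p)\,\mathbb Ef(Z)^2 .
$$

Consider the orthogonal Hoeffding decomposition of $F-y$ [17]. Its component on $\{i\}$ is $H_i(x_i)-v_i(x_i)_+$, centered. Its component on $\{i,j\}$ is $\Delta_{ij}(x_i,x_j)$, centered in each variable. Apply the inequality above once to the former and twice to the latter, and discard higher components. ∎

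**The smoothed network.** Define

$$
\bar F(u)=\mathbb E[F(x+u)-F(x)]=\sum_ag_a\Big(\sum_iW_{ai}u_i\Big),\qquad g_a(t)=\mathbb E[\sigma_a(U_a+t)-\sigma_a(U_a)].
$$

In settings (R) and (G), each $g_a$ is convex with $g_a(0)=0$. It is finite in (G) by Cauchy–Schwarz against the likelihood ratio of a Gaussian shift. Put

$$
h_i(z)=\bar F(ze_i),\qquad J_{ij}(z,z')=\bar F(ze_i+z'e_j)-h_i(z)-h_j(z').
$$

Let $(Af)(z)=\mathbb E[f(x_1+z)-f(x_1)]$. Then $h_i=AH_i$, and $J_{ij}=(A\otimes A)\Delta_{ij}$ for $i\ne j$. When $f(0)=0$,

$$
(Af)(z)=(1-p)f(z)+p\,\mathbb E[f(Z+z)-f(Z)]. \tag{4}
$$

We use two facts about symmetric unimodal laws, allowing an atom at zero [18]. They are closed under convolution. Also, if $U$ has such a law, then $\Pr(|U+u|\le t)$ is nonincreasing in $|u|$. Both facts apply to any partial sum of $U_a$.

**Lemma 1.** *Fix $K\ge1$ and let $p\le\frac12$. In settings (R) and (G) there is a constant $C_K$, depending only on $K$ and the law of $Z$, such that the numbers $\epsilon_i=C_K(\eta_i+p)$ satisfy the following.*

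*(a) $|h_i(z)-v_iz_+|\le\epsilon_i$ for $|z|\le8K$.*

*(b) There are functions $\Gamma_{ij}\ge0$ such that $|J_{ij}|\le\Gamma_{ij}+\epsilon_i+\epsilon_j$ on $[-K,K]^2$ for $i\ne j$, and*

$$
p^2\sum_{i<j}\mathbb E\,\Gamma_{ij}(Z,Z')^2\le(1+C_Kp)\,\mathcal L .
$$

*Proof.* (a) The function $f(z)=H_i(z)-v_iz_+$ is convex on each half-line and vanishes at zero. Choose $t>0$ such that the density of $Z$ is positive at $4t$. Then

$$
\bar f:=t^{-1}\int_0^{4t}|f|\le C_t\eta_i .
$$

Each of $[t,2t]$ and $[3t,4t]$ contains a point where $|f|\le\bar f$. Convexity then gives $-5\bar f\le f\le\bar f$ on $[0,t]$. The negative half-line is handled in the same way.

In (G), take $t=8K$. Cauchy–Schwarz gives $\mathbb E|f(Z+z)|\le e^{z^2/2}\eta_i$, and (a) follows from (4).

In (R), fix one admissible $t$. On $(0,\infty)$, $f''$ is a nonnegative combination of rescaled unimodal densities, so it is nonincreasing. Hence

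$$
\frac{t^2}{16}f''(t/2)\le f(t/2)-2f(t/4)=O(\eta_i).
$$

Convexity also gives $|f'(t/2)|=O(\eta_i)$. Integrating from $t/2$ shows that $|f(z)|\le C(1+z^2)\eta_i$ for all $z$. Again (a) follows from (4).

(b) In (G), formula (4) shows that $f\mapsto\mathbf 1_{[-K,K]}Af$ has norm $1+O_K(p)$ on $L^2(Z)$. Take $\Gamma_{ij}=|J_{ij}|\mathbf 1_{[-K,K]^2}$ and apply (2).

In (R), write $\alpha=W_{ai}z$, $\alpha'=W_{aj}z'$ and $b_a=\max(|\alpha|,|\alpha'|)$. Neuron $a$ contributes to $J_{ij}$ the mean of

$$
(U_a+\alpha+\alpha')_+-(U_a+\alpha)_+-(U_a+\alpha')_++(U_a)_+ .
$$

This expression is at most $(3b_a-|U_a|)_+$ in absolute value. The event $x_i=x_j=0$ contributes exactly $(1-p)^2\Delta_{ij}$ to $J_{ij}$, and its complement has probability at most $2p$.

By unimodality, the conditional mean of $(3b_a-|U_a|)_+$ given $x_i,x_j$ is largest when both vanish. It is therefore at most

$$
4\,\mathbb E(3b_a-|U_a|)_+=4\,[g_a(3b_a)+g_a(-3b_a)].
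$$

The sum of these bounds over $a$ is at most $4\sum_\pm[h_i(\pm3K)+h_j(\pm3K)]$, which is $O_K(1+\eta_i+\eta_j)$ by (a). Take $\Gamma_{ij}=|\Delta_{ij}|$, apply (2), and enlarge $C_K$. ∎

## Appendix C. Proof of the lower bound

Fix $K\ge1$. Implied constants may depend on $K$, $c_0$ and the law of $Z$. We may assume $\mathcal L\le2\mathcal L_*$. Then (2) gives

$$
\sum_i\epsilon_i^2=O\Big(\frac N{M\Lambda}\Big),\qquad \sum_i\epsilon_i=O\Big(\frac N{\sqrt{M\Lambda}}\Big). \tag{5}
$$

### C.1 Interference cannot cancel

Let $\gamma_a=g_a''$, a nonnegative measure. For $t\ge0$ define the *response* $r_a$ and the *defect* $d_a$ by

$$
\begin{aligned}
r_a(t)&=g_a(t)+g_a(-t)=\int(t-|u|)_+\,d\gamma_a(u),\\
d_a(t)&=r_a(2t)-2r_a(t)=\int\min\{|u|,(2t-|u|)_+\}\,d\gamma_a(u).
\end{aligned}
$$

Both are nonnegative and nondecreasing, and $r_a$ is convex. Since $\sum_ar_a(|W_{ai}z|)=h_i(z)+h_i(-z)$, Lemma 1(a) gives

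$$
\Big|\sum_ar_a(|W_{ai}z|)-v_i|z|\Big|\le2\epsilon_i\quad(|z|\le8K),\qquad \sum_ad_a(4K|W_{ai}|)\le6\epsilon_i. \tag{6}
$$

By convexity, $g_a(\alpha+\alpha')-g_a(\alpha)-g_a(\alpha')$ is nonnegative when $\alpha\alpha'\ge0$ and nonpositive otherwise. For fixed signs, its magnitude is nondecreasing in $|\alpha|$ and in $|\alpha'|$. Therefore

$$
g_a(\alpha+\alpha')-g_a(\alpha)-g_a(\alpha')\le
\begin{cases}
d_a(|\alpha|)+d_a(|\alpha'|),&\alpha\alpha'\ge0,\\
-\min\{r_a(|\alpha|),r_a(|\alpha'|)\},&\alpha\alpha'<0.
\end{cases}
$$

Draw independent amplitudes $Z_1,\dots,Z_N$, and set

$$
R_{ai}=r_a(|W_{ai}Z_i|)\,\mathbf 1\{|Z_i|\le K\},\qquad 
Y_{ij}=\sum_a\mathbf 1\{W_{ai}W_{aj}Z_iZ_j<0\}\min(R_{ai},R_{aj}).
$$

Sum the preceding inequality over neurons, and use (6) and Lemma 1(b). This gives

$$
Y_{ij}\le\Gamma_{ij}(Z_i,Z_j)+7(\epsilon_i+\epsilon_j). \tag{7}
$$

Given $|Z_i|$ and $|Z_j|$, each indicator multiplying a nonzero minimum has mean $\frac12$.

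### C.2 Very small responses carry no mass

**Lemma 2.** *With $\tau=M^{-1/2}\Lambda^{-1/4}$,*

$$
\sum_{a,i}\mathbb E\big[R_{ai}\mathbf 1\{R_{ai}<\tau\}\big]=o(N).
$$

*Proof.* Let $n_0=\lceil(N/D)\sqrt M\rceil$, so that $Dn_0\tau=o(N)$.

*Case $s<1$.* Here $M\asymp D$. By (5), (7), Lemma 1(b) and Cauchy–Schwarz,

$$
\sum_a\sum_{i<j}\mathbb E\min(R_{ai},R_{aj})=2\sum_{i<j}\mathbb EY_{ij}=O\Big(\frac{N^2}{\sqrt{D\Lambda}}\Big).
$$

Within a neuron, the $k$th largest response appears $k-1$ times on the left. Responses of rank above $n_0$ thus have total mean $O(N^2/(n_0\sqrt{D\Lambda}))=o(N)$. The other responses below $\tau$ sum to at most $Dn_0\tau$.

*Case $s\ge1$.* Within each neuron, group the nonzero weights into classes $t/2<|W_{ai}|\le t$, where $t$ is a power of two.

First consider classes with at most $n_0$ members. Fix an amplitude $z$, and let $w$ be the largest weight magnitude with $r_a(w|z|)<\tau$. Convexity gives $r_a(w'|z|)\le\tau w'/w$ for $w'\le w$. Summing over classes, the responses below $\tau$ total at most $3n_0\tau$. Averaging over $z$ and summing over neurons gives $o(N)$.

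Now consider a class with $n>n_0$ members. We show that it blurs the neuron's kink, so that its response is controlled by its defect. Choose $\delta\in(0,1)$ with $\Pr(|Z|<2\delta)\le\frac14$, and put

$$
\chi(u)=\mathbf 1\{|u|\le Kt\},\qquad \psi(u)=\mathbf 1\{\delta t\le|u|\le3Kt\}.
$$

For every weight $w$ in the class and every real $u$,

$$
\mathbb E\psi(u+wZ)\ge\tfrac12\max\{\chi(u),\ \mathbb E\chi(u+wZ)\}. \tag{8}
$$

Indeed, if $|u|\le Kt$, the left side is at least $\Pr(|Z|\le2)-\Pr(|Z|<2\delta)\ge\frac12$. If $u>Kt$, unimodality makes $u+wZ$ at least as likely to lie in $[Kt,3Kt]$ as in $[-Kt,Kt]$. The case $u<-Kt$ is symmetric.

Let $V$ be the part of $U_a$ coming from this class, and let $\pi=(1-p)^n$ be the probability that no member is active. Conditioning on everything except one active amplitude, (8) gives

$$
\mathbb E\chi(u+V)\le\pi\chi(u)+2\,\mathbb E\psi(u+V).
$$

Exactly one member is active with probability at least $np\pi$, so (8) also gives $\mathbb E\psi(u+V)\ge\frac12np\pi\chi(u)$. The measure $\gamma_a$ is the convolution of a nonnegative measure with the law of $V$. Integrating over $u$ therefore yields

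$$
\int\chi\,d\gamma_a\le2\Big(1+\frac1{np}\Big)\int\psi\,d\gamma_a .
$$

Since $s\ge1$, we have $np\ge1/(2\sqrt M)$. The integral formulas in C.1 give $r_a(Kt)\le Kt\int\chi\,d\gamma_a$ and $d_a(2Kt)\ge\delta t\int\psi\,d\gamma_a$. Every member of the class thus satisfies

$$
R_{ai}\le r_a(Kt)\le O(\sqrt M)\,d_a(4K|W_{ai}|).
$$

By (5) and (6), all the large classes together contribute $O(N/\sqrt\Lambda)=o(N)$. ∎

### C.3 Optimizing over scales

Call feature $i$ *good* if $\epsilon_i\le M^{-1/2}\Lambda^{-1/3}$, and *bad* otherwise. By (5), only $o(N)$ features are bad. Set $X_{ai}=R_{ai}\mathbf 1\{R_{ai}\ge\tau\}$ for good $i$, and $X_{ai}=0$ for bad $i$.

By (6), $X_{ai}\in\{0\}\cup[\tau,2K]$ for large $M$. Writing $\mu_K=\mathbb E[|Z|\mathbf 1\{|Z|\le K\}]$, Lemma 2 gives

$$
\sum_i\Big|\sum_a\mathbb EX_{ai}-\mu_Kv_i\Big|=o(N). \tag{9}
$$

Define $Y'_{ij}\le Y_{ij}$ by using $X$ in place of $R$. If $Y'_{ij}\ne0$, then $Y'_{ij}\ge\tau$ and $\epsilon_i+\epsilon_j=o(\tau)$. So (7) gives $(1-o(1))Y'_{ij}\le\Gamma_{ij}$ uniformly. Square this, drop the nonnegative cross terms, and apply Lemma 1(b):

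$$
\mathcal L\ge(1-o(1))\frac{p^2}4\sum_a\sum_{i\ne j}\mathbb E\min(X_{ai},X_{aj})^2 .
$$

Let $i(a)$ be a good feature maximizing $|W_{ai}|$, and put

$$
q_{ai}(t)=\Pr(X_{ai}>t),\qquad \nu_a(t)=\sum_{i\ne i(a)}q_{ai}(t).
$$

Since $r_a$ is nondecreasing, $i(a)$ maximizes $q_{ai}(t)$ for every $t$. Hence $\sum_{i\ne j}q_{ai}q_{aj}\ge\nu_a^2$. Also $\mathbb E\min(X_{ai},X_{aj})^2=\int2t\,q_{ai}q_{aj}\,dt$, so

$$
\mathcal L\ge(1-o(1))\frac{p^2}2\sum_a\int_0^{2K}t\,\nu_a(t)^2\,dt .
$$

The function $\nu_a$ is constant on $[0,\tau)$. We may therefore replace the factor $t$ by $\omega(t)$, defined as $\tau/2$ for $t<\tau$ and as $t$ otherwise. Put

$$
\Omega=\int_0^{2K}\frac{dt}{\omega(t)}=\Big(\frac12+o(1)\Big)\Lambda,\qquad I=\sum_a\int_0^{2K}\nu_a\,dt,\qquad \xi=\frac I{D\Omega}.
$$

Completing the square gives

$$
\mathcal L\ge(1-o(1))\frac{p^2}2\Big[\frac{I^2}{D\Omega}+\sum_a\int_0^{2K}\omega\Big(\nu_a-\frac\xi\omega\Big)^2dt\Big]. \tag{10}
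$$

Let $\mathcal O$ be the set of lead features $i(a)$. By (9),

$$
I=\mu_K\sum_{i\notin\mathcal O}v_i+I_0+o(N),\qquad I_0=\sum_{i\in\mathcal O}\ \sum_{a:\,i(a)\ne i}\mathbb EX_{ai}\ge0 . \tag{11}
$$

Since $|\mathcal O|\le D$, we have $I\ge\mu_KT-o(N)$. Thus $\mathcal L\ge(1-o(1))(\mu_K/\mu)^2\mathcal L_*$. Letting $K\to\infty$ completes the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 4

The estimates of Appendix C hold for each fixed $K$. By a diagonal argument, we may let $K\to\infty$ so slowly that $K\le\Lambda$, that (9)–(11) still hold, and that both $\sum_i\epsilon_i$ and the number of bad features remain $o(N)$. Then $\mu_K\to\mu$.

Since $\mathcal L=(1+o(1))\mathcal L_*$, equations (10) and (11) force

$$
\sum_{i\notin\mathcal O}v_i=T+o(N),\qquad I_0=o(N),\qquad \sum_a\int_0^{2K}\Big|\nu_a-\frac\xi\omega\Big|\,dt=o(N). \tag{12}
$$

The last estimate uses Cauchy–Schwarz. We also get $\xi=(2+o(1))\mu T/(D\Lambda)$.

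Let $\rho_a=\sum_ir_a(|W_{ai}|)$. By (6), $\sum_a\rho_a=O(N)$, and bad features contribute $o(N)$ to this sum. By Markov's inequality, all but $o(D)$ neurons satisfy

$$
\int_0^{2K}\Big|\nu_a-\frac\xi\omega\Big|dt=o\Big(\frac ND\Big),\qquad \rho_a\le\frac{N\Lambda}D,\qquad \sum_{i\text{ bad}}r_a(|W_{ai}|)=o\Big(\frac ND\Big). \tag{13}
$$

We restrict attention to these neurons.

**From responses to weights.** For ReLU,

$$
r_a(t)=\mathbb E(t-|U_a|)_+=\int_0^t\Pr(|U_a|\le u)\,du .
$$

The integrand is concave by unimodality, so

$$
r_a(bt)\le b^2r_a(t)\qquad(b\ge1). \tag{14}
$$

Let $U_a^{(i)}=U_a-W_{ai}x_i$, which is symmetric. With $Z$ independent of $x$,

$$
\begin{aligned}
\mathbb E|U_a|=\sum_i\mathbb E[W_{ai}x_i\operatorname{sgn}U_a]
&\le p\sum_i\mathbb E\big[|W_{ai}Z|\,\mathbf 1\{|U_a^{(i)}|\le|W_{ai}Z|\}\big]\\
&\le\frac p{1-p}\sum_i\mathbb E\,r_a(2|W_{ai}Z|)\le10p\rho_a .
\end{aligned}
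$$

By (13), it follows that

$$
t-10\Lambda/M\le r_a(t)\le t\qquad(t\ge0). \tag{15}
$$

**Part (i).** Let $t=M^{-\theta}$. By (13),

$$
\sum_{i\ne i(a)}\mathbb E(X_{ai}-t)_+=\int_t^{2K}\nu_a(u)\,du=(2\theta+o(1))\frac{\mu T}D .
$$

For good $i$, (15) shows that the summand is at most $\mu|W_{ai}|$. It is zero if $|W_{ai}|<t/K$, and it equals $(\mu-o(1))|W_{ai}|$ if $|W_{ai}|\ge t\Lambda$.

Apply these bounds with exponents slightly above and slightly below $\theta$, and let the two exponents approach $\theta$. This proves the stated formula for the sum over good features. Bad features add $o(N/D)$, by (13) and (15).

Dividing the mass by $M^{-\theta}$ gives the upper bound on the number of weights. For the lower bound, fix a small $\delta>0$. The weights between $M^{-\theta}$ and $M^{-\theta+\delta}$ carry mass $(2\delta+o(1))T/D$, so there are at least $(2\delta+o(1))(T/D)M^{\theta-\delta}$ of them.

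**Part (ii).** We have $v_D\ge T/N\ge c_0$. By (12),

$$
(D-|\mathcal O|)v_D+\sum_{i\in\mathcal O}(v_D-v_i)_+\le\sum_{i\le D}v_i-\sum_{i\in\mathcal O}v_i=o(D).
$$

After discarding $o(D)$ more neurons, each remaining neuron has a lead feature that it shares with no other neuron, and $v_{i(a)}\ge v_D-o(1)$. Using (9) and $I_0=o(D)$, we may also assume that $\mathbb EX_{a,i(a)}=\mu v_{i(a)}+o(1)$. Let $\mathcal A$ be the set of neurons that remain. Then (15) gives $|W_{a,i(a)}|=v_{i(a)}+o(1)$.

Part (i) with arbitrarily small $\theta$ shows that all other weights are uniformly $o(1)$. Those of magnitude at least $t=M^{-1/4}$ have magnitudes summing to $O(1)$, so their squares sum to $o(1)$. For $w<t$, (14) and (15) give $r_a(w)\ge w^2/(2t)$. The squares of these weights therefore sum to at most $2t\rho_a=o(1)$.

Finally, let $\Pi$ be the orthogonal projection onto the row space of $W$. Every nonzero $u$ in that space satisfies $u_i^2/\|u\|^2\le\Pi_{ii}$. Taking $u$ to be row $i$ of $W^\top W$ gives $C_i\le\Pi_{ii}$, as in [2]. Taking $u$ to be row $a\in\mathcal A$ of $W$ gives $\Pi_{i(a),i(a)}\ge1-o(1)$. Since $\operatorname{tr}\Pi\le D$, the remaining features have total capacity $o(D)$. ∎

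## Appendix E. Signed output weights

### E.1 Proof of Theorem 2

We use the inequality $|\operatorname{tr}S|\le\sqrt{\operatorname{rank}S}\,\|S\|_F$, as in the rank argument of [19]. Let $\zeta,\zeta'$ be independent $N(0,\frac14)$ variables. Define $S_{ij}=\mathbb EJ_{ij}(\zeta,\zeta')$ for all $i,j$, including $i=j$.

**The matrix is nearly diagonal.** A centered Gaussian with variance in $(0,2)$ has a square-integrable density relative to $N(0,1)$. By (4), the maps $f\mapsto\mathbb E(Af)(\zeta)$ and $f\mapsto\mathbb E(Af)(\zeta+\zeta')$ are therefore bounded on $L^2(Z)$, uniformly in $p$. Thus $S_{ij}^2\le C\,\mathbb E\Delta_{ij}^2$ for $i\ne j$, while

$$
S_{ii}=\frac{v_i}{\sqrt{2\pi}}\Big[(1-p)\Big(\sqrt{\tfrac12}-1\Big)+p\Big(\sqrt{\tfrac32}-\sqrt5+1\Big)\Big]+O(\eta_i)\le-\frac{v_i}{20}+O(\eta_i).
$$

We may assume $\mathcal L\le c_1s$ for a small constant $c_1$ depending on $c_0$, since otherwise we are done. Then (2) gives

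$$
|\operatorname{tr}S|\ge\frac{c_0N}{40},\qquad \|S\|_F^2\le C\Big(N+\frac{\mathcal L}{p^2}\Big). \tag{16}
$$

**The matrix is nearly of low rank.** Put $G_a(t)=\mathbb Eg_a(\sqrt t\,Z)$ and $t_{ai}=W_{ai}^2/4$. Then

$$
S_{ij}=\sum_a\big[G_a(t_{ai}+t_{aj})-G_a(t_{ai})-G_a(t_{aj})\big].
$$

Since $|g_a(u)|\le|u|$, the formula

$$
G_a(t)=(2\pi t)^{-1/2}\int g_a(u)\,e^{-u^2/(2t)}\,du
$$

defines an analytic function on $\operatorname{Re}t>0$. It is bounded by $C\sqrt b$ on each disc $|t-b|\le0.8b$.

Consider the region $2^{k-1}<\max(t,t')\le2^k$ of $[0,B^2]^2$, which is a union of two rectangles. There $|t+t'-b|\le0.6b$, with $b=1.25\cdot2^k$. By Cauchy's estimates, the degree-$q$ Taylor polynomial about $b$ approximates $G_a(t+t')$ to within $CB(3/4)^q$. As a kernel in $(t,t')$, it has rank at most $q+1$ on each rectangle.

Given $\beta\in(0,\frac12)$, approximate by zero where $\max(t,t')$ is below a small multiple of $\beta^2$. This leaves $O(\log(B/\beta))$ regions, and we take $q=O(\log(B/\beta))$ on each. Summing over neurons, $S$ is within $D\beta$, entrywise, of a matrix of rank at most $R=CD\log^2(B/\beta)$.

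Choose $\beta=(BD)^{-C_1}$, with the constant $C_1$ large enough that $D\beta\sqrt R\le c_0/160$. Then $R=O(D')$, and

$$
\frac{c_0N}{40}\le|\operatorname{tr}S|\le\sqrt R\,\|S\|_F+2ND\beta\sqrt R .
$$

Hence $\|S\|_F^2\ge cN^2/D'$. When $N/D'$ exceeds a large enough constant, (16) gives $\mathcal L\ge c'p^2N^2/D'$. ∎

### E.2 Proof of Theorem 3

The construction reads the first active feature in several orderings, as in min-wise hashing [20], and then interpolates between orderings.

Label the features by strings in $\{0,1\}^n$. For $e\in\{0,1\}^n$, let $\operatorname{pos}_e(i)$ be the integer with binary expansion $i\oplus e$. For $x\ne0$, let $q_x(e)$ equal 1 if the active feature with the smallest $\operatorname{pos}_e$ is positive, and 0 otherwise.

Whether $i$ precedes $j$ depends on a single bit of $e$, at the first place where $i$ and $j$ differ. Suppose at most $k$ features are active. The indicator that a given one comes first is then a product of at most $k-1$ literals. So $q_x$ is a multilinear polynomial of degree less than $k$.

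By Möbius inversion, such a polynomial is determined linearly by its values on the set $\mathcal B$ of strings with fewer than $k$ ones. There are thus coefficients $c_{ej}$, independent of $x$, with $q_x(j)=\sum_{e\in\mathcal B}c_{ej}q_x(e)$.

Feature $j$ comes first when $e=j$, so $x_jq_x(j)=(x_j)_+$. On these inputs, therefore,

$$
y=\sum_{e\in\mathcal B}q_x(e)\,L_e(x),\qquad L_e(x)=\sum_jc_{ej}v_jx_j .
$$

Let $V_e(x)=\sum_i\lambda^{N-\operatorname{pos}_e(i)}x_i$. For every $x\ne0$, as $\lambda\to\infty$,

$$
(V_e(x)+L_e(x))_+-(V_e(x))_+\longrightarrow q_x(e)\,L_e(x).
$$

The left side vanishes at $x=0$ and is bounded in absolute value by $|L_e(x)|$, so convergence also holds in $L^2$. Summing over $e$ uses $2|\mathcal B|=D$ neurons.

The limit differs from $y$ only when more than $k$ features are active. For fixed $n$ and $k$, this has probability $O(p^{k+1})$, and the conditional mean squared error is bounded. ∎
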